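\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\im}{\mathbf{i}}

\begin{document}

\title{A Short Proof of Identification for Cournot Oligopoly with Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Aryal and Zincenko's identification theorem for Cournot oligopoly. The model has linear demand, quadratic costs and interior outputs. Private costs are bounded, continuously distributed and independent, and the common demand and technology shocks have rectangular support. The support of total output and price is then a half-strip, and its edges give the demand and cost slopes. One elementary inequality, used twice, gives the distributions of all the shocks. The proof requires no density calculation, quantile function or regression, and it identifies the technology shock without deconvolution. That shock is normalized to have mean zero but may be correlated with demand.
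\medskip\\
\textbf{JEL classification:} C57, D43, L13.\\
\textbf{Keywords:} Cournot Oligopoly, Private Information, Identification, Support Restrictions.
\end{abstract}

\section{Introduction}

To measure what private information costs an industry, one must separate the shocks that every firm sees from those that only one firm sees. \citet{AZ}, henceforth AZ, show that prices and quantities suffice for this purpose in a linear Cournot model based on \citet{Vives}. Their Theorem 1 recovers each firm's cost distribution, together with the distribution of a common technology shock given the demand shock.\footnote{Our numbering and comparisons refer to the January 2023 version of arXiv:2106.15035.}

Their proof, the only one we know, has several stages. An auxiliary lemma uses changes of variables to study the densities of output and price. Conditional quantiles then give the demand slope, and a regression gives the cost slope. A second quantile argument gives the private costs, and deconvolution gives the technology shock.

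Our contribution is to replace these stages with two observations, which use the independence and support conditions already in the model. First, total output and price fill a half-strip. Its base is a demand curve and its sides are supply curves, so both slopes can be read from it. Second, each unobserved shock differs from an observed variable, after rescaling, by at most a multiple of an observed gap that is independent of the shock. Its distribution appears when the gap closes. We obtain both formulas of AZ's theorem, and we do not use their assumptions that the shocks have smooth positive densities and that the two common shocks are uncorrelated.

The argument draws on several earlier ideas. We keep from AZ the equilibrium formula, the device of conditioning on a rival's lowest output, and the factorization behind their characteristic-function formula. They also write down the two-firm case of our supply equation. That shifts in one curve trace out the other goes back to \citet{Working}. Reading linear coefficients from the edges of a support is familiar in signal processing \citep{Puntonet,Cruces}. Conditioning on an extreme difference between two measurements to reveal their common component appears in \citet[Section 2.1]{Luo}; see \citet{DF} for an earlier use of support variation in mixture models. What we add is the observation that these support arguments deliver the whole theorem.

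Section \ref{sec:model} sets out the model and Section \ref{sec:id} establishes identification. Section \ref{sec:disc} compares the two proofs, and Section \ref{sec:conc} concludes. Appendix A contains the proofs not given in the text. No result of AZ is assumed.

\medskip
\noindent\textbf{Notation.} For a vector $(x_1,\dots,x_n)$, let $x^+=\sum_i x_i$. The symbols $F_{Y|X}$, $\mu_{Y|X}$ and $\varphi_{Y|X}$ stand for a conditional distribution function (CDF), mean and characteristic function, and $\im=\sqrt{-1}$.

\section{Model}\label{sec:model}

There are $n\ge2$ firms. At outputs $\mathbf Q=(Q_1,\dots,Q_n)$ the price is
\begin{equation}\label{eq:demand}
P=U-\beta Q^+ .
\end{equation}
Producing $q\ge0$ costs firm $i$ the amount $(V_i+W)q+\lambda q^2/2$. Every firm sees the demand shock $U$ and the technology shock $W$, but only firm $i$ sees $V_i$. The parameters and distributions are common knowledge. An equilibrium is a profile of pure strategies under which each firm maximizes expected profit at every value of $(V_i,W,U)$.

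\begin{assumption}\label{as:1}
(i) $V_1,\dots,V_n$ and the pair $(W,U)$ are mutually independent.
(ii) Each $V_i$ has a continuous CDF and compact support $[\underline v_i,\bar v_i]$.
(iii) The support of $(W,U)$ is $[\underline w,\bar w]\times[\underline u,\infty)$, for real numbers $\underline w<\bar w$ and $\underline u$.
\end{assumption}

Write $\mu_i=\E V_i$ and
\[
a=\lambda+\beta,\qquad b=\lambda+2\beta,\qquad c=\lambda+(n+1)\beta .
\]
Define
\[
m_i=\frac{c\mu_i-\beta\mu^+}{a}=\frac{(\lambda+n\beta)\mu_i-\beta\sum_{j\ne i}\mu_j}{\lambda+\beta},
\qquad
\q_i(v,w,u)=\frac{u-w-m_i}{c}-\frac{v-\mu_i}{b}.
\]

\begin{assumption}\label{as:2}
$\beta>0$, $\lambda\ge0$, and $\underline q_i:=\q_i(\bar v_i,\bar w,\underline u)\ge0$ for every $i$.
\end{assumption}

This condition says that the constraint $q\ge0$ does not distort any firm's choice.

\begin{lemma}\label{lem:eq}
Under Assumptions \ref{as:1} and \ref{as:2}, $(\q_1,\dots,\q_n)$ is the unique equilibrium.
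\end{lemma}

One identity is used both in the proof of this lemma and below. Since $c=a+n\beta$, we have $m^+=\mu^+$ and $am_i+\beta m^+=c\mu_i$. The mean outputs $x_i:=\E\,\q_i(V_i,w,u)=(u-w-m_i)/c$ therefore satisfy
\begin{equation}\label{eq:mean}
ax_i+\beta x^+=u-w-\mu_i .
\end{equation}

\section{Identification}\label{sec:id}

The researcher knows the joint distribution $F_{P,\mathbf Q}$ of the price and the equilibrium outputs $Q_i=\q_i(V_i,W,U)$. Because costs depend on $V_i$ and $W$ only through their sum, a location must be fixed.

\begin{assumption}\label{as:3}
$\E W=0$.
\end{assumption}

Each of our three assumptions is implied by the assumption of AZ with the same number.

Let $\xi_i=(V_i-\mu_i)/b$, a bounded variable with mean zero. Evaluating $x_i$ at $(W,U)$, we have $Q_i=x_i-\xi_i$. Hence \eqref{eq:demand} and \eqref{eq:mean} give firm $i$'s supply relation,
\begin{equation}\label{eq:supply}
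P-aQ_i=W+\mu_i+a\xi_i+\beta\xi^+ .
\end{equation}

\subsection*{Demand and Cost Parameters}

Averaging \eqref{eq:supply} over firms puts market demand and supply in the form
\[
P+\beta Q^+=U,\qquad P-\frac an\,Q^+=R,\qquad\text{where } R:=W+\frac{\mu^++c\,\xi^+}{n}.
\]
By Assumption \ref{as:1}, the support of $(V_1,\dots,V_n,W,U)$ is a product of intervals. The formula for $R$ does not involve $U$, so $(U,R)$ has support $[\underline u,\infty)\times[\underline r,\bar r]$ for some finite $\underline r<\bar r$. The linear map $(Q^+,P)\mapsto(U,R)$ is invertible because $\beta+a/n>0$. The support of $(Q^+,P)$ is therefore the half-strip
\begin{equation}\label{eq:strip}
\Big\{(q,p):\ p+\beta q\ge\underline u,\quad \underline r\le p-\frac an\,q\le\bar r\Big\}.
\end{equation}
Its one bounded edge has slope $-\beta$, and its two unbounded edges have slope $(\lambda+\beta)/n$. This identifies $\beta$ and $\lambda$. The right side of \eqref{eq:supply} is bounded, and taking its expectation identifies
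\[
\mu_i=\E(P-aQ_i).
\]
Thus $a$, $b$, $c$ and $m_i$ are known, and $U=P+\beta Q^+$ is a known function of the data.

\subsection*{Distributions of Cost Shocks}

Fix two firms $i\ne j$. Two more known functions of the data are
\begin{equation}\label{eq:AD}
A:=U-m_i-cQ_i=W+c\,\xi_i,\qquad D:=Q_j-Q_i=\frac{m_i-m_j}{c}+\xi_i-\xi_j .
\end{equation}
Since the shocks have product support, the support of $Q_j$ has lower endpoint $\underline q_j$. Likewise, the lower endpoint $\underline d$ of the support of $D$ is its value at $(V_i,V_j)=(\underline v_i,\bar v_j)$.

AZ's theorem conditions on events of probability zero, so we specify what this means. Suppose the support of $T$ has lower endpoint $\underline t$. The law of $Z$ given $T=\underline t$ is the weak limit, as $\varepsilon\downarrow0$, of its law given $T\le\underline t+\varepsilon$. We write $F_{Z|T}(\cdot\,|\,\underline t)$ and $\mu_{Z|T}(\underline t)$ for the CDF and mean of this limit. The proof shows that the limits we use exist.

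Conditional laws given $U=u$ are, as always, unique only for almost every $u$. To speak of every $u$, fix any rule that selects a version of $F_{W|U}$ from $F_{W,U}$, such as the ratio of densities where it is defined. Given $U=u$, we take $(V_1,\dots,V_n)$ to have its unconditional law and to be independent of $W$, as Assumption \ref{as:1}(i) permits.

\begin{theorem}\label{thm}
Under Assumptions \ref{as:1}--\ref{as:3}, $F_{P,\mathbf Q}$ identifies $\beta$, $\lambda$, $F_{V_1},\dots,F_{V_n}$ and $F_{W,U}$, and hence $F_{W|U}$. Specifically, the following hold for any $i\ne j$.
\begin{enumerate}
\item For every $v\in\mathbb R$,
\begin{equation}\label{eq:FV}
F_{V_i}(v)=1-F_{Q_i|Q_j}\Big(\mu_{Q_i|Q_j}(\underline q_j)-\frac{v-\mu_i}{b}\ \Big|\ \underline q_j\Big).
\end{equation}
\item For every $(w,u)\in\mathbb R^2$,
\begin{equation}\label{eq:FWU}
F_{W,U}(w,u)=F_{A,U|D}\big(w+\mu_{A|D}(\underline d),\,u\ \big|\ \underline d\big).
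\end{equation}
Moreover, for every $z\in\mathbb R$ and $u\ge\underline u$,
\begin{equation}\label{eq:cf}
\varphi_{W|U}(z|u)=e^{\im z(u-m_i)}\,
\frac{\E\big[e^{-\im zcQ_i}\,\big|\,P+\beta Q^+=u\big]}{\E\big[e^{\im zc(V_i-\mu_i)/b}\big]} .
\end{equation}
Any zeros of the denominator are isolated, and there the ratio is read as its limit in $z$.
\end{enumerate}
\end{theorem}

Formulas \eqref{eq:FV} and \eqref{eq:cf} are the two conclusions of AZ's Theorem 1. Formula \eqref{eq:FWU} is what lets us avoid deconvolution, and it mirrors \eqref{eq:FV}. When $Q_j$ is lowest, the common shocks are pinned down and $V_i$ varies freely. When $Q_j-Q_i$ is lowest, $V_i$ is pinned down and the common shocks vary freely.

\section{Discussion}\label{sec:disc}

\subsection*{Comparison of the Proofs}

The table lists the tool that each proof uses at each stage.

\begin{center}
\small
\begin{tabular}{lll}
\toprule
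Stage & AZ & This paper\\
\midrule
Auxiliary lemma & positivity and smoothness of densities & one inequality\\
$\beta$ & ratio of conditional quantile differences & base of \eqref{eq:strip}\\
$\lambda$ & regression on the recovered demand shock & sides of \eqref{eq:strip}\\
$\mu_i$ & an expectation & an expectation\\
$F_{V_i}$ & inversion of conditional quantiles & the inequality\\
$F_{W|U}$ & deconvolution, using $F_{V_i}$ & the inequality\\
\bottomrule
\end{tabular}
\end{center}

\noindent The largest saving is in the first row, since we never compute the density of an observed variable. Characteristic functions enter our proof only after identification is complete, to verify \eqref{eq:cf}.

\subsection*{Role of the Assumptions}

AZ's regression uses the restriction $\E(WU)=0$ and, implicitly, a finite variance for $U$. The half-strip needs neither. For an example, let each $V_i$ be uniform on $[0,1]$, let $W$ be uniform on $[-1,1]$, and let $U$ have density $2\underline u^2/u^3$ on $[\underline u,\infty)$, all independent. For large $\underline u$, every assumption of AZ's theorem holds. However, $U$ has infinite variance, so the regression coefficient is undefined. Theorem \ref{thm} covers this case.

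The same example shows why \eqref{eq:cf} must be read as a limit at some points, under AZ's assumptions as well as ours. Its denominator is $\sin(s)/s$ with $s=cz/(2b)$, which has infinitely many zeros. Formula \eqref{eq:FWU} is unaffected by them.

\section{Conclusion}\label{sec:conc}

In the linear Cournot model of Assumptions \ref{as:1}--\ref{as:3}, the shape of the support of the data determines the two slopes, and the behavior of the data near its boundary determines the shock distributions. These are statements about the population. We have not studied estimation, where a regression or likelihood that uses the whole sample may well be preferable.

\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{lem:eq}}

Fix $(w,u)$. By independence, the expected total output $s$ of firm $i$'s rivals does not depend on its cost $v$. Its expected profit is $q(u-w-v-\beta s)-bq^2/2$, so its unique best response is
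\[
\max\{0,\ u-w-v-\beta s\}/b .
\]
If the rivals use the strategies $\q_j$, then $s=x^+-x_i$. By \eqref{eq:mean} and Assumption \ref{as:2},
\[
u-w-v-\beta s=bx_i-(v-\mu_i)=b\,\q_i(v,w,u)\ge0 .
\]
Thus $(\q_1,\dots,\q_n)$ is an equilibrium.

Uniqueness follows from the usual argument through total output \citep[cf.][]{SY}. Best responses are bounded, so mean outputs are finite in any equilibrium. Let $\delta_i$ be the difference between firm $i$'s mean outputs in two equilibria. The mean best response is nonincreasing and $(\beta/b)$-Lipschitz in $s$. Hence $b\delta_i=-\theta_i(\delta^+-\delta_i)$ for some $\theta_i\in[0,\beta]$, that is,
\[
\delta_i=-\frac{\theta_i}{b-\theta_i}\,\delta^+ .
\]
The fractions are nonnegative, so summing over $i$ forces $\delta^+=0$, and then every $\delta_i=0$. Equal mean outputs give equal best responses. \qed

\subsection{An Auxiliary Lemma}

\begin{lemma}\label{lem:gap}
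Let $T$ be a random variable whose support has finite lower endpoint $\underline t$. Let $Y$ and $Z$ be random vectors such that $Y$ is independent of $T$ and $\|Z-Y\|\le\kappa(T-\underline t)$ almost surely, for a constant $\kappa\ge0$. Then the law of $Z$ given $T=\underline t$ exists and equals the law of $Y$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$, the event $G=\{T\le\underline t+\varepsilon\}$ has positive probability and is independent of $Y$. So for every bounded $1$-Lipschitz function $g$,
\[
\big|\E[g(Z)\,|\,G]-\E g(Y)\big|=\big|\E[g(Z)-g(Y)\,|\,G]\big|\le\kappa\varepsilon .
\]
Letting $\varepsilon\downarrow0$ gives weak convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

Section \ref{sec:id} identified $\beta$, $\lambda$ and the means $\mu_i$. It remains to prove the three formulas.

\medskip
\noindent\emph{Formula \eqref{eq:FV}.} Let $Y=\q_i(V_i,\bar w,\underline u)$. It is a function of $V_i$, so it is independent of $Q_j$. Also
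\[
0\le Q_i-Y=\frac{(U-\underline u)+(\bar w-W)}{c}=Q_j-\underline q_j-\frac{\bar v_j-V_j}{b}\le Q_j-\underline q_j .
\]
By Lemma \ref{lem:gap}, the law of $Q_i$ given $Q_j=\underline q_j$ is that of $Y$. Now $Y=\E Y-(V_i-\mu_i)/b$ has no atoms, so $F_{V_i}(v)=1-F_Y\big(\E Y-(v-\mu_i)/b\big)$. This is \eqref{eq:FV}.

\medskip
\noindent\emph{Formula \eqref{eq:FWU}.} Let $k=c(\underline v_i-\mu_i)/b$. By \eqref{eq:AD}, the pair $(W+k,U)$ is independent of $D$, and
\[
0\le A-(W+k)=c\,\frac{V_i-\underline v_i}{b}=c\Big(D-\underline d-\frac{\bar v_j-V_j}{b}\Big)\le c\,(D-\underline d).
\]
By Lemma \ref{lem:gap}, the law of $(A,U)$ given $D=\underline d$ is that of $(W+k,U)$. Since $\E W=0$, we have $k=\mu_{A|D}(\underline d)$. This proves \eqref{eq:FWU} and completes the identification.

\medskip
\noindent\emph{Formula \eqref{eq:cf}.} Let $\psi(z)=\E e^{\im zc\xi_i}$. The first identity in \eqref{eq:AD} and the independence of $\xi_i$ from $(W,U)$ give
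\[
e^{\im z(u-m_i)}\,\E\big[e^{-\im zcQ_i}\,\big|\,U=u\big]=\varphi_{W|U}(z|u)\,\psi(z).
\]
This is \eqref{eq:cf} wherever $\psi(z)\ne0$. Because $\xi_i$ is bounded, $\psi$ is entire, and $\psi(0)=1$, so its zeros are isolated. Continuity of $\varphi_{W|U}(\cdot|u)$ gives the limit at each zero. \qed

\end{document}
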